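# Strong duality against all convex quadratics: a characterization of smooth constraints and continuous objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Lagrangian strong duality on $\mathbb R^n$ with one inequality constraint, when one of the two functions ranges over the convex quadratics. A $C^1$ constraint with a Slater point has strong duality for all these objectives exactly when every component of its infeasible set is the complement of a convex set or a component of the positivity set of a quadratic, and the constraint dominates explicit minorants attached to that component. We then characterize the merely continuous objectives that have strong duality under every ellipsoidal quadratic constraint. Above their infimum they consist of convex pieces and of convex increasing functions of quadratics, which may branch over the two sheets of a hyperboloid. A converse of the S-lemma follows: for $n\ge2$, a $C^1$ constraint with a Slater point and a bounded feasible set has strong duality for all quadratic objectives only if that set is an ellipsoid from which disjoint open ellipsoids have been removed.

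**Keywords** Strong duality · Nonconvex optimization · S-lemma · Trust region

**Mathematics Subject Classification** 90C26 · 90C46 · 90C20

## 1 Introduction and formulation of the problem

Given $f,g:\mathbb R^n\to\mathbb R$, consider
$$\mu\doteq\inf_{x\in K}f(x),\qquad K\doteq\{x:\ g(x)\le0\}.\tag{P}$$
The pair $(f,g)$ has *strong duality* if there is $\lambda\ge0$ with $f+\lambda g\ge\mu$ on $\mathbb R^n$. Suppose that $g$ has a *Slater point*, that is, a point where $g<0$. Two classical theorems then give strong duality: one when $f$ and $g$ are convex, and the S-lemma when both are quadratic [12]. A convex quadratic is covered by both. We ask what else it can be paired with:

*Which constraints have strong duality for every convex quadratic objective? Which objectives have strong duality on every ellipsoid?*

Flores-Bazán, Flores-Bazán and Vera [6] characterize strong duality for a given pair with a single constraint, with no structural assumption, by comparing two extremal slopes $\alpha$ and $\beta$. They contrast such joint conditions with conditions on $g$ that serve a whole class of objectives. Results of the latter kind fix the nature of $g$ in advance and look for a constraint qualification: $g$ is convex in [4,9] and quadratic in [10]. Conditions on the image of a given pair are studied in [5,7,8], and a sufficient condition unifying the nonlinear Farkas lemma and the S-lemma is given in [14].

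For systems of quadratic inequalities, it is known that non-intersecting quadratic hollows preserve exactness of semidefinite relaxations [2,11,13]. For two inequalities, necessary conditions are also known [1]. In those works the quadrics are part of the data.

Here neither convexity nor quadratic structure is assumed of the unknown function, and we prove that one or the other must appear. Theorem 4.1 answers the first question for $C^1$ constraints, and Example 4.2 shows that its smoothness assumption cannot be dropped. Theorem 4.4 answers the second for all continuous objectives. The sufficiency parts rest on the two classical theorems and on the mechanism of hollows. The necessity parts are, to our knowledge, new.

The link between duality and quadrics is the identity
$$\langle\nabla g(a),b-a\rangle=\langle\nabla g(b),a-b\rangle,\tag{1.1}$$
which strong duality forces at the ends of infeasible segments on lines through Slater points. In billiard theory this is the Joachimsthal relation. Arnold and Tabachnikov [3] showed that it characterizes conics among smooth convex curves, and ellipsoids among smooth closed strictly convex hypersurfaces. We need a version for two separate $C^1$ pieces with no curvature assumption, and we prove it by a different method.

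Section 2 gathers elementary facts. Section 3 reduces the problem to lines and produces the quadrics, and Sect. 4 contains the two characterizations. Section 5 admits nonconvex quadratic objectives, for bounded feasible sets only.

## 2 Notation and preliminary facts

A *quadratic* $q$ is a polynomial of degree at most two, and $A_q$ is its homogeneous part of degree two. It is *ellipsoidal* if it is strictly convex and negative somewhere. "Component" means connected component, and "increasing" means strictly increasing.

Lines are identified with $\mathbb R$ through an affine parameter $s$. For $I=\,]a,b[$, $]a,+\infty[$ or $]-\infty,b[$ we set, respectively,
$$\pi_I(s)\doteq(s-a)(b-s),\qquad s-a,\qquad b-s .$$

The first lemma is the slope comparison $\beta\le\alpha$ of [6, Sect. 4], in the form we need.

**Lemma 2.1** *Let $g$ have a Slater point and let $\mu$ be finite. Suppose that, whenever $g(x)<0$ and $f(y)<\mu$, some $\lambda\ge0$ satisfies $f+\lambda g\ge\mu$ at both $x$ and $y$. Then $(f,g)$ has strong duality.*

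*Proof* Put $\lambda^*\doteq\inf\{(f(x)-\mu)/(-g(x)):g(x)<0\}\ge0$. If $f(y)<\mu$, then $g(y)>0$, and the hypothesis gives $(\mu-f(y))/g(y)\le\lambda^*$. At all other points the inequality $f+\lambda^*g\ge\mu$ is immediate. □

**Lemma 2.2** *Let $\kappa_k\pi_k\le h_k$ on $\mathbb R$, where $\kappa_k>0$, and let $\pi_k\to\pi$ and $h_k\to h$ pointwise. If $\pi$ is positive somewhere and $h$ is negative somewhere, then $\kappa\pi\le h$ for some $\kappa>0$.*

*Proof* A point where $\pi>0$ bounds $\kappa_k$ above, and a point where $h<0$ bounds it away from zero. Take a cluster point. □

**Lemma 2.3** *Let $q$ be a quadratic such that $A_q$ takes a negative value, and let $V$ be a component of $\{q>0\}$. Let $\mathcal L(q,V)$ be the set of lines that meet $V$ and have a direction $v$ with $A_q(v)<0$.*

*(a) $\mathcal L(q,V)$ is connected. Each of its lines meets $V$ in a bounded interval, and the ends of these intervals are dense in $\partial V$.*

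*(b) If $V=\{q>0\}$, the union of these lines is dense in $\mathbb R^n$.*

*(c) If some set $\{q>t\}$ is disconnected, then, in suitable affine coordinates and up to an additive constant,*
$$q=x_1^2-x_2^2-\dots-x_k^2,\qquad k\ge2.\tag{2.1}$$
*For (2.1), the set $\{q>t\}$ is connected when $t<0$. When $t\ge0$ it has two components, distinguished by the sign of $x_1$.*

*Proof* (a) Diagonalizing $A_q$ shows that $\{A_q<0\}$ is connected modulo $v\mapsto-v$. This gives the connectedness. Fix $v$ with $A_q(v)<0$. For $y\in V$, one end of $(y+\mathbb Rv)\cap V$ is $y+sv$ with $s^2\le q(y)/|A_q(v)|$. This gives the density.

(b) Let $\nabla q(x)\ne0$. It suffices to find $y\in V$ with $A_q(y-x)<0$. If $A_q\le0$, this follows from the density of $\{A_q<0\}$. Otherwise the null vectors of $A_q$ span $\mathbb R^n$ and are limits of vectors with $A_q<0$. Choose a null vector $v$ with $\langle\nabla q(x),v\rangle>0$, and perturb $x+sv$ for large $s$.

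(c) Up to a constant, $q$ has the normal form $|u|^2-|w|^2+x_n$ or $|u|^2-|w|^2$. In the first case the superlevel sets are epigraphs. In the second they retract, as $w$ shrinks to $0$, onto sets $\{|u|^2>t\}$. These are disconnected only if $u$ is one-dimensional and $t\ge0$. □

## 3 Strong duality along lines and the appearance of quadrics

### 3.1 Reduction to lines

**Theorem 3.1** *For a continuous $h:\mathbb R^n\to\mathbb R$ with a Slater point, these statements are equivalent:*

*(a) $(f,h)$ has strong duality for every convex quadratic $f$;*

*(b) $(f,h)$ has strong duality for every strictly convex quadratic $f$;*

*(c) for each ellipsoidal $e$ with $\{e\le0\}\subseteq\{h>0\}$, there is $\lambda>0$ such that $h+\lambda e\ge0$;*

*(d) for each line $L$ on which $h$ takes a negative value, and each component $I$ of $L\cap\{h>0\}$, there is $\kappa>0$ such that*
$$\kappa\pi_I\le h\quad\text{on }L.\tag{3.1}$$

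*When they hold, (d) is true for every nonempty open interval $I\subseteq L\cap\{h>0\}$.*

*Proof* (a) ⟹ (b) is clear.

(b) ⟹ (c): Since $e>0$ on $\{h\le0\}$, we have $e+\lambda'h\ge0$ for some $\lambda'\ge0$. Moreover $\lambda'\neq0$, because $e$ is negative somewhere.

(c) ⟹ (d), for all intervals: Use coordinates $(\xi,s)$ in which $L=\{\xi=0\}$, and let $[a',b']\subseteq I$ with $a'<b'$. For large $M$, statement (c) applies to $e=(s-a')(s-b')+M|\xi|^2$. It yields $\lambda\pi_{]a',b'[}\le h$ on $L$. Let $]a',b'[$ increase to $I$, dividing $\pi_{]a',b'[}$ by the modulus of an endpoint if that endpoint tends to infinity. Lemma 2.2 gives (3.1).

(d) ⟹ (a): We may assume that the optimal value $\mu$ is finite. Let $h(x)<0$ and $f(y)<\mu$, and let $L$ be the line through $x$ and $y$. The interval $L\cap\{f<\mu\}$ lies in one component $I$ of $L\cap\{h>0\}$. With $p\doteq\kappa\pi_I$ as in (3.1), we have $p(x)<0$, and $f\ge\mu$ on $\{p\le0\}$. The S-lemma on $L$ gives $\lambda\ge0$ with $f+\lambda h\ge f+\lambda p\ge\mu$ on $L$. Apply Lemma 2.1. □

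### 3.2 From chords to quadrics

**Lemma 3.2** *Let $S$ and $T$ be $C^1$ hypersurfaces through $a$ and $b$, respectively. Let $N$ be a continuous normal field on $S\cup T$ such that*
$$\Phi(x,y)\doteq\langle N(x),y-x\rangle=\langle N(y),x-y\rangle>0\qquad\forall\,x\in S,\ y\in T.$$
*Then there is a quadratic $q$ such that, for $x\in S$ near $a$, $y\in T$ near $b$ and all $t\in\mathbb R$,*
$$q((1-t)x+ty)=t(1-t)\Phi(x,y),\qquad\nabla q(x)=N(x),\qquad\nabla q(y)=N(y).$$

*Proof* The two expressions for $\Phi$ show that it is $C^1$ on $S\times T$, with $d\Phi=\langle N(y),dx\rangle+\langle N(x),dy\rangle$. On $S\times T\times\mathbb R$ put
$$\Psi\doteq(1-t)x+ty,\qquad\Theta\doteq t(1-t)\Phi(x,y),\qquad G\doteq(1-t)N(x)+tN(y).$$
Since $N$ is normal,
$$\langle G,d\Psi\rangle=t(1-t)\,d\Phi+(1-2t)\Phi\,dt=d\Theta .$$
The vector $b-a$ is transversal to $S$, so $\Psi$ is a submersion at $(a,b,\frac12)$. Near that point, therefore, $\Theta=q\circ\Psi$ for a $C^1$ function $q$ with $\nabla q\circ\Psi=G$.

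Every line close to the line $ab$ meets $S$ and $T$ near $a$ and $b$. Hence, near $(a+b)/2$, the function $q$ is quadratic along all directions in an open set. Taking a basis of such directions as coordinate axes shows that $q$ is a polynomial on a small box. Its third derivative vanishes in an open set of directions, so $\deg q\le2$.

The identities $q\circ\Psi=\Theta$ and $\nabla q\circ\Psi=G$ are polynomial in $t$. They thus hold for all $t$. □

A *chord* of a continuous function $h$ is a pair $(a,b)$ of distinct zeros such that $h>0$ on $]a,b[$ and $h$ takes a negative value on the line $ab$. The chord is *tame* if, near $a$ and near $b$:

- $\{h=0\}$ is a $C^1$ hypersurface, and $h$ is differentiable at a dense set of its points;
- the gradients at the points of differentiability extend to a continuous field $N$ on that hypersurface, with $\langle N(a),b-a\rangle>0$ and $\langle N(b),a-b\rangle>0$.

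The field $N$ is then normal to the hypersurface.

**Theorem 3.3** *Let $h$ satisfy the conditions of Theorem 3.1, and let all its chords be tame. Let $(a,b)$ be a chord, and let $U$ be the component of $\{h>0\}$ containing $]a,b[$. Then $U$ is a component of $\{q>0\}$ for a quadratic $q$ with $A_q(b-a)<0$. Moreover, for every $L\in\mathcal L(q,U)$, we have $q\le h$ on $L$, and the ends of $L\cap U$ form a chord at which $\nabla q=N$.*

*Proof* Say that $q$ *fits* a chord if it is positive between the ends and if, near both ends, $q$ and $h$ have the same sign and $\nabla q=N$ on their zero set.

*Step 1: each chord $(a,b)$ is fitted by a unique $q$, and $q\le h$ on its line.* Let $x,y$ be zeros of $h$ near $a,b$. The segment $]x,y[$ contains no zero, by transversality near its ends and by continuity elsewhere. So $h>0$ on it.

If $h$ is differentiable at $x$ and $y$, then $(x,y)$ is a chord. By (3.1), $h((1-t)x+ty)\ge\kappa t(1-t)$ for all $t$, with equality at $t=0$ and $t=1$. Differentiating there gives
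$$\langle N(x),y-x\rangle=\kappa=\langle N(y),x-y\rangle .$$
By density, Lemma 3.2 applies, and its quadratic satisfies $q\le h$ on all the lines $xy$. Near each end, the zero sets of $q$ and $h$ are hypersurfaces, one contained in the other, so they coincide. The signs agree on each side because $\nabla h=\nabla q\neq0$ at some zero. Hence $q$ fits.

A fitting quadratic is determined on each line $xy$ by its two zeros and its slope at $x$. These lines cover an open set, which gives uniqueness.

Note also that, if $q$ fits $(a,b)$, then all nearby pairs of zeros of $q$ are chords fitted by $q$, and there are no other chords nearby.

*Step 2: propagation.* Let $q$ fit $(a,b)$, and let $V$ be the component of $\{q>0\}$ containing $]a,b[$. For $L\in\mathcal L(q,V)$, call the pair of ends of $L\cap V$ *good* if it is a chord fitted by $q$.

Given any pair of ends, choose connected neighbourhoods $S,T$ of its two points in $\{q=0\}$, so small that all of $S\times T$ consists of pairs of ends. Suppose that $(x,y)\in S\times T$ is good. The set of $y'\in T$ for which $(x,y')$ is good is open by Step 1.

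This set is also closed. Indeed, at a limit point $y'$ we have $h(y')=0$, and $q\le h$ on the line $xy'$. Also, $h<0$ just beyond $x$, since $h$ and $q$ have the same sign near $x$. Thus $(x,y')$ is a chord. The quadratic fitting it also fits nearby good chords, so it equals $q$.

Hence all pairs $(x,y')$ are good. Exchanging the roles of the two ends shows that all of $S\times T$ is good. By Lemma 2.3(a), every pair of ends is good. Consequently $h\ge q>0$ on $V$ and $h=0$ on $\partial V$, so $V=U$. □

## 4 Characterizing strong duality against all convex quadratics

### 4.1 The case of a smooth constraint

For a zero $a$ of a differentiable function $g$, write $t_a(x)\doteq\langle\nabla g(a),x-a\rangle$.

**Theorem 4.1** *Let $g\in C^1(\mathbb R^n)$ have a Slater point. Then $(f,g)$ has strong duality for every convex (equivalently, every strictly convex) quadratic $f$ if and only if each component $U$ of $\{g>0\}$ is of one of the following types:*

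*(i) $\mathbb R^n\setminus U$ is convex, and $t_a\le g$ on $\mathbb R^n$ for all $a\in\partial U$;*

*(ii) $U=\{q>0\}$ for a quadratic $q$ with $q\le g$ on $\mathbb R^n$;*

*(iii) $U$ is one of the two components of $\{q>0\}$ for a quadratic $q$, and for all $a\in\partial U$ we have $\nabla q(a)=\nabla g(a)$ and $\min\{q,t_a\}\le g$ on $\mathbb R^n$.*

*Proof* *Necessity.* In (3.1), the function $g-\kappa\pi_I$ attains its minimum at each finite end $a$ of $I$. Therefore:

(∗) the derivative of $g$ at $a$, in the direction of $I$, is positive; and if $I$ is a half-line, then $t_a=\kappa\pi_I\le g$ on $L$.

In particular, all chords are tame. Fix a Slater point $\bar x$.

Suppose first that $U$ contains the open segment of no chord. Let $a\in\partial U$ with $\nabla g(a)\ne0$. Near $a$ the set $\{g>0\}$ is connected, and so it lies in $U$. If $\langle\nabla g(a),v\rangle>0$, then $g$ changes sign on $a+\mathbb Rv$, and the component issuing from $a$ must be a half-line. By (∗) and continuity, $t_a\le g$ everywhere. Hence $\{t_a>0\}\subseteq U$.

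Each $y\in U$ lies in such a half-space, by (∗) applied to the line $\bar xy$. So $\mathbb R^n\setminus U$ is convex, with $\bar x$ in its interior. For any $a\in\partial U$, the ray from $\bar x$ through $a$ then enters $U$ at $a$, and (∗) gives $\nabla g(a)\ne0$. Thus (i) holds.

Otherwise, take $q$ from Theorem 3.3. By Lemma 2.3(a), $\nabla q=\nabla g$ on $\partial U$. If $\{q>0\}$ is connected, Lemma 2.3(b) gives (ii). If not, it has two components.

In that case, let $a\in\partial U$ and $\langle\nabla q(a),v\rangle>0$. If $A_q(v)<0$, then $q\le g$ on $a+\mathbb Rv$. If $A_q(v)\ge0$, the open ray from $a$ in the direction $v$ lies in $U$, and (∗) gives $t_a\le g$ on $a+\mathbb Rv$. Hence $\min\{q,t_a\}\le g$ whenever $\nabla q(a)\ne0$. Such points are dense in $\partial U$, so (iii) holds.

*Sufficiency.* We verify Theorem 3.1(d). Let $I\subseteq U$ have the finite end $a$, and write $L=\{a+sv\}$ with $s>0$ on $I$. In type (ii), $\nabla q(a)=\nabla g(a)$, because $a$ minimizes $g-q$.

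Let $p$ be the restriction to $L$ of $t_a$ in type (i), and of $\min\{q,t_a\}$ in the other types. Then $p\le g$ and $p(s)=\sigma s-\rho s^2$, where $\sigma=\langle\nabla g(a),v\rangle\ge0$. Here $\rho=0$ in type (i), and $\rho=\max\{-A_q(v),0\}$ otherwise.

If $\rho>0$, then $p=q>0$ on $I$, so $\sigma>0$. If $\rho=0$, then again $\sigma>0$, since $g$ is negative somewhere on $L$. In both cases $p>0$ on $I$, and $p\le g$ forces $\{p>0\}=I$. Thus $p=\kappa\pi_I$ with $\kappa>0$. □

**Example 4.2** (a) *Type (iii) is needed.* Let $q=x_1^2-x_2^2-1$. Take a smooth $\theta$ with $t\le\theta(t)<0$ for $t<0$, with $\theta(t)=t$ for $t\ge-\frac14$, and with $\theta(t)=-\frac12$ for $t\le-\frac34$. Put $g=\theta\circ q$ on $\{x_1>0\}$ and $g=-\frac12$ elsewhere.

Then $g$ is smooth, and $U=\{g>0\}$ is bounded by one branch of a hyperbola. Outside the cone $\{x_1\le-|x_2|\}$ we have $q\le g$. On that cone, $t_a(x)=2(a_1x_1-a_2x_2-1)\le-2$ for $a\in\partial U$. So $U$ is of type (iii), and of no other type.

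(b) *Smoothness is needed.* Let $k\in C^2(\mathbb R^n)$ be positive somewhere, with the eigenvalues of $\nabla^2k$ in $[-2\Lambda,-2]$. Put $g\doteq\max\{k,\Lambda k\}$. On a unit-speed line meeting $\{k>0\}$ in an interval $I$, we have $k=w\pi_I$ with $1\le w\le\Lambda$. Hence $\Lambda\pi_I\le g$, and Theorem 3.1 gives strong duality for all convex quadratic objectives. For $n\ge2$, however, the bounded set $\{g>0\}$ need not be an ellipsoid.

**Corollary 4.3** *Let $g$ be an irreducible real polynomial of degree at least three, with a Slater point and a nonconvex feasible set. Then (P) has a positive duality gap for some strictly convex quadratic $f$.*

*Proof* A Slater point ensures that the dual supremum is attained, so it suffices to rule out strong duality for all such $f$. Suppose that it holds. Since $K$ is not convex, some component is not of type (i). By the preceding proof, $g$ then vanishes on an open piece of the smooth part of a quadric $\{q=0\}$. So an irreducible factor of $q$ divides $g$, which is impossible. □

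### 4.2 The case of a continuous objective

No differentiability is assumed in this subsection.

**Theorem 4.4** *Let $f:\mathbb R^n\to\mathbb R$ be continuous, and let $m\doteq\inf f\ge-\infty$. These statements are equivalent:*

*(a) $(f,g)$ has strong duality for every convex quadratic $g$ with a Slater point;*

*(b) $(f,g)$ has strong duality for every ellipsoidal $g$;*

*(c) $(e,f-c)$ has strong duality for every convex quadratic $e$ and every $c>m$;*

*(d) each component $W$ of $\{f>m\}$ is of one of the following types:*

- *(d1) the function $f_W$, equal to $f$ on $W$ and to $m$ elsewhere, is convex;*
- *(d2) $W$ is a component of $\{q>r\}$, where $q$ is a quadratic and $r\ge-\infty$, and $f=\varphi\circ q$ on $W$, with $\varphi$ convex and increasing on $q(W)$;*
- *(d3) $W=\{q>r\}$, where $q$ has the form (2.1) in suitable affine coordinates and $-\infty\le r<0$, and $f=\varphi_\pm\circ q$ on $W\cap\{\pm x_1\ge0\}$, where $\varphi_\pm$ are convex and increasing on $]r,+\infty[$ and agree on $]r,0]$.*

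The proof uses two lemmas. For a line $L$, put $m_L\doteq\inf_Lf$.

**Lemma 4.5** *Assume (c). Then every local minimizer of $f$ is global. Moreover, each component $J$ of $L\cap\{f>m_L\}$ satisfies one of the following:*

*(α) $J$ is unbounded, and $f$ is convex and strictly monotone on $J$;*

*(β) $J$ is symmetric about a point $s_0$, and $f(s)=\varphi(-(s-s_0)^2)$ on $J$, with $\varphi$ convex and increasing.*

In case (β) we call $J$ a *bump* and $s_0$ its *top*. The ends of any chord of $f-c$ lie in a bump and are symmetric about its top.

*Proof* Suppose that $f\ge c>m_L$ on a bounded open interval $I\subseteq L$. Apply Theorem 3.1 to $f-c_k$, where $c_k\uparrow c$, and then Lemma 2.2. We get $\kappa\pi_I\le f-c$, so $f>c$ on $I$. Hence $f|_L$ has no local minimizer in $J$. Applied to all lines, this proves the first claim. It also shows that, on $J$, the function $f$ is strictly monotone, or else increases up to a point $s_0$ and strictly decreases afterwards.

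At a finite end of $J$ we have $f=m_L$. So in the monotone case $J$ is unbounded, and (3.1) supplies a supporting affine minorant at every point of $J$. This is (α).

In the other case $f$ is bounded above on $J$. By (3.1), for $m_L<c<f(s_0)$ the set $J\cap\{f>c\}$ is then a bounded interval $]z-\rho,z+\rho[$, and for some $\kappa>0$,
$$f(s)-c\ge\kappa\,(\rho^2-(s-z)^2)\qquad\forall\,s.\tag{4.1}$$
Let $z',\rho',\kappa'$ correspond to another level $c'$, and put $\Delta\doteq|z-z'|$. The intervals are nested, so $\Delta\le|\rho-\rho'|$. Evaluating (4.1) at the appropriate point $z'\pm\rho'$ gives
$$(c'-c)/\kappa\ge\rho^2-(\rho'-\Delta)^2 .$$
Adding the same inequality with the two levels exchanged, we obtain
$$(c'-c)\Big(\frac1\kappa-\frac1{\kappa'}\Big)\ge2\Delta(\rho+\rho'-\Delta)\ge4\Delta\min\{\rho,\rho'\}.$$
Sum this over a uniform partition of $[c_1,c_2]$ with mesh $\delta$. The left side telescopes, so $|z(c_2)-z(c_1)|=O(\delta)$. Hence $z$ is constant, and equal to $s_0$. Therefore $f=\varphi(-(s-s_0)^2)$, and (4.1) gives $\varphi$ a supporting line at each interior point of its domain. This is (β). □

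**Lemma 4.6** *Assume (c). For almost every $c>m$, all chords of $f-c$ are tame.*

*Proof* Let $(a,b)$ be a chord at some level, lying in a bump $J$ of a line $L$. Choose a compact interval in $J$, symmetric about the top, with $a,b$ in its interior. The minimum of $f$ on it exceeds the value of $f$ at some point of $L$, and the value at the top exceeds the values at its two ends. Both properties persist on nearby lines. So each line close to $L$ carries a bump containing the corresponding interval, and the tops converge to that of $J$.

With unit-speed parameters, the convex functions $\varphi$ of these bumps converge to that of $J$ near $-|b-a|^2/4$. Their slopes there consequently stay between two positive constants. Thus, near $a$, the difference quotients of $f$ in all unit directions close to that of $b-a$ lie in a fixed interval $[\varepsilon,1/\varepsilon]$. The same holds near $b$, with $a-b$.

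It follows that $f$ is Lipschitz near $a$ and $b$. In coordinates $(\xi,s)$ with $L=\{\xi=0\}$, the map $(\xi,s)\mapsto(\xi,f(\xi,s))$ is bi-Lipschitz there. By the theorems of Rademacher and Fubini, for almost every $c$ the set $\{f=c\}$ is, in fixed neighbourhoods of $a$ and of $b$, a Lipschitz graph $s=\sigma(\xi)$ on which $f$ is differentiable for almost every $\xi$.

Fix such a $c$ and a chord $(a',b')$ of $f-c$ close to $(a,b)$. Two points of differentiability $x,y$, one on each graph, are symmetric in the bump of their line. Hence
$$\langle\nabla f(x),y-x\rangle=\langle\nabla f(y),x-y\rangle .\tag{4.2}$$
The directions from $a'$ to the second graph fill an open set. So we can choose points of differentiability $y_1,\dots,y_n$ on that graph with the vectors $y_i-a'$ linearly independent. The equations (4.2) with $y=y_i$ then express $\nabla f(x)$ as the restriction of a continuous field $N$ defined near $a'$.

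Near $a'$ we thus have $\nabla\sigma=-N_\xi/N_s$ almost everywhere, with $|N_s|\ge\varepsilon$. So $\sigma$ is $C^1$. The lower bound on the difference quotients gives $\langle N(a'),b'-a'\rangle>0$. The same argument works at $b'$, so $(a',b')$ is tame.

Finally, countably many such neighbourhoods of pairs $(a,b)$ cover the chords of all levels. □

*Proof of Theorem 4.4* (a) ⟹ (b) is clear.

(b) ⟹ (c): Let $c>m$, and let $e$ be ellipsoidal with $\{e\le0\}\subseteq\{f>c\}$. Then $f+\lambda e\ge c$ for some $\lambda\ge0$, and $\lambda\ne0$ because $c>m$. Apply Theorem 3.1 to $f-c$.

(c) ⟹ (d): Suppose that $W$ contains no bump. On a line $L$ meeting $W$, either (α) holds with $J=L$, or $f_W-m_L$ is a sum of at most two convex functions $(f-m_L)\mathbf 1_J$. So (d1) holds.

Now let $J\subseteq W$ be a bump on a line $L$, with top $y$. Call a level *generic* if the conclusion of Lemma 4.6 holds for it.

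*Step 1: one quadratic serves all levels.* For generic $c\in\,]m_L,f(y)[$, let $U_c$ be the component of $\{f>c\}$ containing $y$. By Theorem 3.3, $U_c$ is a component of $\{q_c>0\}$ for a quadratic $q_c$. Moreover:

(∗∗) every $L'\in\mathcal L(q_c,U_c)$ has $m_{L'}<c$ and carries a bump containing $L'\cap U_c$, whose top maximizes $q_c$ on $L'$.

So, for two such levels $c,c'$, the quadratics $q_c$ and $q_{c'}$ have the same maximizer on every line close to $L$. Let $a,b$ be the zeros of $q_{c'}$ on $L$, and put $t\doteq q_c(a)=q_c(b)$. If $x$ is a zero of $q_{c'}$ near $a$, then $x$ and $b$ are symmetric about the common maximizer on their line. Hence $q_c(x)=t$. The same holds for zeros near $b$.

Thus $q_c-t$ and $q_{c'}$ are proportional on each line close to $L$. Near $y$, their ratio has zero derivative in an open set of directions, so it is constant. The constant is positive, since both are strictly concave on $L$.

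Fix one of these quadratics and call it $q$. Write $J=L\cap\{q>r\}$ and $f=\varphi_L\circ q$ on $J$, with $\varphi_L$ convex, increasing and continuous. We have shown that, for generic $c$,
$$U_c\text{ is the component of }\{q>\varphi_L^{-1}(c)\}\text{ that contains }y.\tag{4.3}$$
Letting $c\downarrow m_L$, we see that the component $V$ of $\{f>m_L\}$ containing $y$ is a component of $\{q>r\}$.

*Step 2: $V=W$.* Let $\mathcal L$ be the set of lines meeting $V$ in a direction $v$ with $A_q(v)<0$. A line $L'\in\mathcal L$ meets $U_c$ for all generic $c$ close to $m_L$. By (∗∗), $m_{L'}\le m_L$, and $L'$ carries a bump containing $L'\cap V$.

Step 1 can be run from that bump, using the same $q_c$ at one such level, and hence the same $q$. Exchanging $L$ and $L'$ gives $m_{L'}=m_L$. So the bump is $L'\cap V$, on which $f=\varphi_{L'}\circ q$, and (4.3) holds for $L'$ as well.

If $r=-\infty$, then $V=\mathbb R^n$ and $m_L=m$. If $r$ is finite, then $f=m_L$ at the ends of $J$, while $f\ge m_L$ on the open set covered by the lines of $\mathcal L$. These ends are local minimizers, and hence global ones. In both cases $m_L=m$, and so $V=W$.

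*Step 3: gluing.* Let $L',L''\in\mathcal L$ meet the same component of $\{q>t\}$, where $t>r$. Take $t'\in\,]r,t[$ such that $\varphi_{L'}(t')$ is generic. By (4.3), $f=\varphi_{L'}(t')$ on the boundary of the component of $\{q>t'\}$ that both lines meet. Hence $\varphi_{L''}(t')=\varphi_{L'}(t')$. By density, the two functions agree on $]r,t]$.

Every point of $W$ lies on a line of $\mathcal L$. So, if all the sets $W\cap\{q>t\}$ are connected, the functions $\varphi_{L'}$ glue together to give (d2).

Otherwise, by Lemma 2.3(c), we may take $q$ of the form (2.1), with $r<0$ and $W=\{q>r\}$. The lines of $\mathcal L$ parallel to the $x_2$-axis in $\{\pm x_1\ge0\}$ give functions that glue to $\varphi_\pm$. These agree on $]r,0]$, because $\{q>t\}$ is connected for $t<0$. This is (d3).

(d) ⟹ (a): If $\mu=m$, take $\lambda=0$. Otherwise the convex set $K$ lies in one component $W$. In type (d1), apply convex duality to $f_W$, which minorizes $f$ and equals it on $K$.

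In the other types, put $t\doteq\inf_Kq$. In type (d3), write $\varphi\doteq\varphi_+$, and if $t>0$, assume by symmetry that $K\subseteq\{x_1>0\}$. Since $\inf_Wf=m<\mu$ and $K$ has interior points, $t$ is interior to $q(W)$, and $\mu=\varphi(t)$.

Let $\sigma\ge0$ be the left derivative of $\varphi$ at $t$. The S-lemma gives $\lambda\ge0$ with $q-t+\lambda g\ge0$. Therefore
$$f+\sigma\lambda g\ge\mu\tag{4.4}$$
wherever $f-\mu\ge\sigma(q-t)$. This covers all of $W$, except possibly the set $\{q>0,\ x_1<0\}$ in type (d3) with $t>0$.

Fix $\bar x\in K$. If $z\in[\bar x,x]\setminus K$, then $g(x)\ge g(z)$ by convexity. So (4.4) passes from $z$ to $x$ whenever $f(z)\le f(x)$. For $x$ in the exceptional set, choose $z$ with $q(z)=0$. Then (4.4) holds on $W$, and by continuity on $\overline W$. For $x\notin W$, choose $z\in\partial W$, where $f(z)=m$. □

**Corollary 4.7** *A polynomial that has strong duality under every ellipsoidal constraint is either convex or of the form $\varphi\circ q$, where $q$ is a quadratic and $\varphi$ is a univariate polynomial.*

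*Proof* If $f$ has no bump, it is convex by Lemma 4.5. Otherwise $f$ is an even polynomial in $s-s_0$ on a bump, so $\varphi_L$ is a polynomial. By Step 3, $f=\varphi_L\circ q$ on a nonempty open set, and hence everywhere. □

For instance, the double well $(|x|^2-1)^2$ has strong duality under every ellipsoidal constraint. It is of type (d2) inside the unit sphere and of type (d1) outside. By the corollary, adding any nonzero linear term destroys this property.

## 5 An application: a converse of the S-lemma

For a nonzero quadratic constraint, the Slater condition is equivalent to strong duality for all quadratic objectives [10]. We now keep the Slater condition and drop the assumption that the constraint is quadratic.

**Theorem 5.1** *Let $n\ge2$, and let $g\in C^1(\mathbb R^n)$ have a Slater point and a bounded feasible set. These statements are equivalent:*

*(a) $(f,g)$ has strong duality for every quadratic $f$;*

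*(b) the components of $\{g>0\}$ are sets $\{q_i>0\}$, where the $q_i$ are finitely or countably many quadratics with $q_i\le g$, one of which, $q_0$, is strictly convex, while the others are strictly concave.*

*Proof* (a) ⟹ (b): Apply Theorem 4.1. A bounded component can only be of type (ii), with $q$ strictly concave. The unique unbounded component $U$ has a compact complement $D$ with nonempty interior, so it is not of type (iii). If it is of type (ii), its quadratic is strictly convex.

It remains to treat type (i). Then $D$ is convex, and for $a\in\partial D$ the affine function $t_a$ is nonzero and satisfies $t_a\le0$ on $D$.

Let a line $L=\{\xi=0\}$ meet $\operatorname{int}D$. Write $L\cap D=[a,b]$ and $I=\,]a,b[$. Since $t_a(b)<0$, the function $g$ takes negative values on $L$. Given $\varepsilon>0$, the quadratic $\varepsilon+\pi_I(s)+M|\xi|^2$ is nonnegative on $D\supseteq K$ for large $M$, by compactness. Strong duality gives $\kappa_\varepsilon(-\pi_I-\varepsilon)\le g$ on $L$ for some $\kappa_\varepsilon>0$. By Lemma 2.2,
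$$-\kappa\pi_I\le g\quad\text{on }L\tag{5.1}$$
for some $\kappa>0$. Equality holds at $a$ and $b$, and differentiating there gives (1.1), that is, $t_a(b)=t_b(a)$. If instead $[a,b]\subseteq\partial D$, both sides vanish. So the identity holds for all $a,b\in\partial D$.

For a smooth strictly convex boundary, [3, Theorem 3] would now show that $D$ is an ellipsoid. The following argument needs neither assumption and also gives the minorant.

Choose affinely independent points $a_0,\dots,a_n\in\partial D$, with barycentric coordinates $\beta_i$, and put
$$B(x,y)\doteq\sum_{i,j}\beta_i(x)\beta_j(y)\,t_{a_i}(a_j).$$
This function is symmetric, and affine in each variable. For $a\in\partial D$ we have $t_a(a_j)=t_{a_j}(a)=B(a,a_j)$, so $t_a=B(a,\cdot)$. Hence $q_0(x)\doteq\frac12B(x,x)$ satisfies $q_0=0$ and $\nabla q_0=\nabla g$ on $\partial D$.

On each line meeting $\operatorname{int}D$, the quadratic $q_0$ therefore equals the left side of (5.1). These lines cover $\mathbb R^n$. So $q_0\le g$ and $\{q_0\le0\}=D$, and $q_0$ is strictly convex.

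(b) ⟹ (a): If $\{f<\mu\}$ has a bounded component, then $f$ has a local minimizer. In that case $f$ is convex and $\{f<\mu\}$ is connected. Otherwise all components of $\{f<\mu\}$ are unbounded, and they lie in $\{q_0>0\}$.

In either case, $\{f<\mu\}\subseteq\{q_i>0\}$ for a single index $i$. A Slater point of $g$ is also one of $q_i$. The S-lemma gives $\lambda\ge0$ with $f+\lambda g\ge f+\lambda q_i\ge\mu$. □

The quartic $g=(|x|^2-1)(|x|^2-4)$ illustrates (b), with $q_0=3(|x|^2-4)$ and $q_1=3(1-|x|^2)$. Both differences $g-q_i$ are squares.
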